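# Rescaling approach to a second-order condition of Bednařík and Pastor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednařík and Pastor gave a second-order sufficient optimality condition in normed spaces, based on a Fréchet property of the lower Peano derivative. They proved that in finite dimension this property holds at every stationary point at which the function is ℓ-stable. We give a short self-contained proof of these results, with no continuity assumption. At such a point, ℓ-stability makes the second-order difference quotients equi-Lipschitz on the unit ball, so only finitely many directions need to be checked.

*Keywords:* ℓ-stability; Dini derivative; Peano derivative; isolated minimizer of order 2

## 1. Introduction and preliminary facts

A second-order test along rays detects a local minimizer once the growth along the rays is known to be uniform in the direction. Bednařík and Pastor [1] expressed this uniformity as a Fréchet property of a generalized second derivative. This note simplifies their proof of that property.

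Throughout, $X\neq\{0\}$ is a real normed space, $S_X$ is its unit sphere, and $B_R=\{u\in X:\|u\|\le R\}$. The lower Dini derivative of $f:X\to\mathbb R$ is

$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}.$$

It is positively homogeneous in $h$. We call $x$ *stationary* if $f^\ell(x;h)=0$ for all $h\in S_X$, and hence for all $h\in X$.

We need one fact about this derivative. Its proof is the classical minimization argument behind Diewert's mean value theorem [2], together with the remark that the semicontinuity required there comes for free.

**Lemma 1.** *Let $g:X\to\mathbb R$ be an arbitrary function, let $C\subset X$ be convex, and let $L\ge0$. If*

$$|g^\ell(u;v)|\le L\|v\|,\qquad\forall u\in C,\ \forall v\in X,$$

*then $g$ is $L$-Lipschitz on $C$.*

**Proof.** Take $a,b\in C$, $v=b-a$ and $M>L\|v\|$, and put $\varphi(s)=g(a+sv)-Ms$. For $s\in[0,1]$,

$$\liminf_{\tau\downarrow0}\frac{\varphi(s\pm\tau)-\varphi(s)}{\tau}=g^\ell(a+sv;\pm v)\mp M. \tag{1}$$

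Both values are finite, so $\liminf_{\tau\downarrow0}\varphi(s\pm\tau)\ge\varphi(s)$. Thus $\varphi$ is lower semicontinuous on $[0,1]$ and attains its minimum there. With the upper signs, (1) is negative, so no $s<1$ is a minimum point. Hence $\varphi(1)\le\varphi(0)$, that is, $g(b)-g(a)\le M$. Let $M\downarrow L\|v\|$, and then exchange $a$ and $b$. □

Following [3], $f$ is called *ℓ-stable at $x$* if there are $r,K>0$ such that

$$|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|\qquad\text{whenever }\|y-x\|<r,\ h\in S_X.$$

A point $x$ is an *isolated minimizer of order 2* if, for some $A>0$, we have $f(y)\ge f(x)+A\|y-x\|^2$ for all $y$ near $x$. At a stationary point $x$ we write

$$q_t(h)=\frac{2}{t^2}\bigl(f(x+th)-f(x)\bigr),\qquad D(h)=\liminf_{t\downarrow0}q_t(h),\qquad h\in X.$$

Since the first-order term vanishes, $D(h)$ is the lower Peano derivative, denoted by $\underline f_P'^{\ell}(x;h)$ in [1]. The starting point of that paper is the following finite-dimensional condition, which we also reprove.

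**Theorem 1** ([3,4]). *Let $x$ be a stationary point of $f:\mathbb R^N\to\mathbb R$ at which $f$ is ℓ-stable. If $D(h)>0$ for all $h\in S_{\mathbb R^N}$, then $x$ is an isolated minimizer of order 2.*

The main result of [1] has two parts. The first is a sufficient condition in normed spaces (Theorem 2 below). It follows at once from the definition of the Fréchet property, and we keep its proof. The work lies in the second part (Proposition 1 and Corollary 1 below), which establishes the Fréchet property and shows that Theorem 2 contains Theorem 1.

In [1], the second part passes through the auxiliary function $y\mapsto(f(y)-f(x))/\|y-x\|$. A four-step argument, using a mean value theorem from [3] and treating radial and spherical displacements separately, shows that this function is Lipschitz near $x$. Two lemmas from [5] are then applied to it. Finally, the continuity theorem of [4] is invoked to reach Theorem 1.

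For Theorem 1 alone there are other routes. One, in [1, Section 1], goes through Ginchev's condition of Hadamard type [6]. The shortest we know is Ivanov's argument by contradiction; see [7, Theorem 6.7] and [8, Lemma 2 and Theorem 4]. It quotes Diewert's theorem, and the two theorems assume continuity near $x$, a hypothesis that [4] removes. Both routes compare $f(x+th)$ with $f(x+th')$ by a mean value estimate as $h'\to h$. This estimate, found in the proofs of [1, Lemma 3] and [8, Lemma 2], is the closest antecedent of inequality (3) below.

Our aim is to show that the same estimate, kept as a uniform Lipschitz bound for the functions $q_t$, gives the whole second part. The auxiliary function and the lemmas of [5] then drop out, while Lemma 1 removes the appeals to a mean value theorem and to [4]. No cited result is used in the proofs.

## 2. Rescaling approach

We first recall the Fréchet property, in the stationary case to which the results refer, and the condition built on it.

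**Definition 1** ([1]). Let $x$ be a stationary point of $f:X\to\mathbb R$. The derivative $D$ is *Fréchet* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that, for all $h\in S_X$ and $0<t<\delta$,

$$q_t(h)>\begin{cases}D(h)-\varepsilon,&\text{if }D(h)<+\infty,\\ 1/\varepsilon,&\text{if }D(h)=+\infty.\end{cases}$$

**Theorem 2** ([1, Theorem 3]). *Let $x$ be a stationary point of $f:X\to\mathbb R$. If $D$ is Fréchet and $D\ge c$ on $S_X$ for some $c>0$, then $x$ is an isolated minimizer of order 2.*

**Proof.** Let $\delta$ correspond to $\varepsilon=\min\{c/2,1\}$. Both cases of Definition 1 give $q_t(h)>\varepsilon$ for $h\in S_X$ and $0<t<\delta$. With $y=x+th$, this reads $f(y)>f(x)+\frac\varepsilon2\|y-x\|^2$ for $0<\|y-x\|<\delta$. □

The next statement contains [1, Proposition 1], where $f$ is also assumed continuous near $x$ and the first conclusion is the continuity of $D$. For other regularity results on ℓ-stable functions in normed spaces, see [9,10].

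**Proposition 1.** *Let $x$ be a stationary point of $f:X\to\mathbb R$ at which $f$ is ℓ-stable. Then $D$ is finite and Lipschitz on bounded subsets of $X$. If $X$ is finite-dimensional, then $D$ is Fréchet.*

**Proof.** By stationarity and positive homogeneity, ℓ-stability takes the form

$$|f^\ell(x+u;v)|\le K\|u\|\|v\|,\qquad \|u\|<r,\ v\in X. \tag{2}$$

Fix $R>0$ and let $0<t<r/R$. For $u\in B_R$ and $v\in X$, the definition of $q_t$ and (2) give

$$|q_t^\ell(u;v)|=\frac2{t^2}\,|f^\ell(x+tu;tv)|\le2KR\|v\|.$$

By Lemma 1,

$$q_t(a)\le q_t(b)+2KR\|a-b\|,\qquad\forall a,b\in B_R. \tag{3}$$

Since $q_t(0)=0$, we have $|q_t|\le2KR^2$ on $B_R$, so $D$ is finite there. Taking lower limits in (3) shows that $D$ is $2KR$-Lipschitz on $B_R$.

Now let $X$ be finite-dimensional and let $\varepsilon>0$. We use the finite net argument familiar from the Arzelà–Ascoli theorem. Choose $h_1,\dots,h_m\in S_X$ such that each $h\in S_X$ lies within $\varepsilon/(8K)$ of some $h_i$. By the definition of the lower limit, there is $\delta\in(0,r)$ such that

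$$D(h_i)-q_t(h_i)<\varepsilon/2,\qquad i=1,\dots,m,\quad 0<t<\delta.$$

For these $t$, the function $D-q_t$ is $4K$-Lipschitz on $B_1$. Hence

$$D(h)-q_t(h)<\frac\varepsilon2+4K\cdot\frac{\varepsilon}{8K}=\varepsilon,\qquad\forall h\in S_X.\qquad\square$$

**Corollary 1** (cf. [1, Corollary 1]). *Under the assumptions of Theorem 1, $D$ is Fréchet and $D\ge c$ on $S_{\mathbb R^N}$ for some $c>0$. Consequently, Theorem 1 follows from Theorem 2.*

**Proof.** By Proposition 1, $D$ is Fréchet and continuous. Being positive on the compact set $S_{\mathbb R^N}$, it has a positive minimum there. □

This completes the proof. We close with an example showing that finite dimension cannot be omitted from Theorem 1 or from the last assertion of Proposition 1. It is a variant of the standard example of the two-norm discrepancy in optimal control; see [11].

**Example 1.** Let $X=L^2(0,1)$, $x=0$ and

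$$f(y)=\int_0^1\sin^2y(s)\,ds.$$

Taylor's inequality $|\sin^2(a+b)-\sin^2a-b\sin2a|\le b^2$ yields

$$f^\ell(y;h)=\int_0^1h(s)\sin(2y(s))\,ds,$$

so that $|f^\ell(y;h)|\le2\|y\|\|h\|$. Thus $0$ is stationary and $f$ is ℓ-stable at $0$. Since $t^{-2}\sin^2(th)\le h^2$, dominated convergence gives $D(h)=2$ for all $h\in S_X$.

On the other hand, the functions $y_n=\pi\chi_{(0,1/n)}$ satisfy $\|y_n\|=\pi/\sqrt n\to0$ and $f(y_n)=0=f(0)$. So $0$ is not an isolated minimizer of order 2, and by Theorem 2 the derivative $D$ is not Fréchet.
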